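# Worst-Case and Algorithmic Aspects of Transfers in the Unit Stop Number Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Unit Stop Number Problem, vehicles of capacity $C$ make one tour of a one-way circuit with $n$ stations and must carry given passengers with as few stops as possible. Counting the passengers who board and alight at each station gives a lower bound that stays valid when passengers may change vehicles. We determine how far the optimum can then be from this bound. For every fixed number of transfers per passenger and every capacity above an explicit threshold depending on $n$, we find the worst-case ratio up to a constant factor. It is $\Theta(\sqrt n)$, $\Theta(\sqrt{\log n})$, $\Theta(\sqrt{\log\log n})$ and $\Theta(\sqrt{\log^* n})$ for zero, one, two and three transfers. With unlimited transfers and any capacity, it is $\Theta(\min\{C,\alpha(n)\})$, where $\alpha$ is the inverse Ackermann function. The problem stays NP-hard, but once three transfers are allowed it has a polynomial-time constant-factor approximation for arbitrary capacities.

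*Keywords:* Dial-a-ride, stop number problem, transfers, inverse Ackermann function, approximation algorithms

## 1. Introduction

Autonomous shuttles on a campus or an industrial site often follow a fixed one-way circuit, leaving it only to call at a station. Each call costs time and energy, which led Pimenta et al. (2017) to minimize the total number of stops. Baïou et al. (2022) studied the case of single-seat requests served in one tour. Their analysis makes repeated use of a simple lower bound: a station where $d$ passengers board, or $d$ passengers alight, must be visited by at least $\lceil d/C\rceil$ vehicles.

This bound ignores the fact that passengers who board together may have different destinations. The usual remedy in public transport is to let them change vehicles, so that they can be grouped first by origin and later by destination. The bound remains valid when they do. We therefore ask: *do transfers bring the number of stops within a constant factor of the bound, and how much does each additional transfer help?*

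### 1.1. The Unit Stop Number Problem with transfers

An instance $\mathcal I=(V,E,C)$ of the *Unit Stop Number Problem* (USNP) consists of stations $V=\{1,\dots,n\}$, a multiset $E$ of $m$ demands $e=(o_e,d_e)$ with $o_e<d_e$, and an integer capacity $C\ge1$. Every station is an endpoint of some demand, and the fleet is unlimited. Let $\delta^+(v)$ and $\delta^-(v)$ be the sets of demands that start and end at $v$, respectively.

A pair $(a,b)$ *intersects* station $v$ if $a\le v<b$. A station is *maximal-intersection* if the set of demands intersecting it is inclusionwise maximal among all stations. We write $q$ for the number of these stations. The case $q=1$ is the *Intersection-USNP* of Baïou et al. (2022).

Let $t\in\{0,1,\dots\}\cup\{\infty\}$. A *$t$-solution* cuts each demand, at no more than $t$ intermediate stations, into consecutive *legs*, and assigns each leg to a vehicle. At most $C$ legs of a vehicle may intersect any one station. A vehicle stops at the endpoints of its legs. Let $\mathrm{opt}_t(\mathcal I)$ be the minimum total number of stops of a $t$-solution, so that $\mathrm{opt}_0$ is the optimum of USNP.

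The lower bound of Baïou et al., which is the sum of their min-stop inequalities, is

$$L(\mathcal I)=\sum_{v\in V}\left\lceil \frac{\max\{|\delta^+(v)|,|\delta^-(v)|\}}{C}\right\rceil .$$

We omit $\mathcal I$ when no confusion can arise. For every $t$,

$$\max\{n,\,m/C\}\le L\le \mathrm{opt}_\infty\le\mathrm{opt}_t\le \mathrm{opt}_0\le C\,L. \tag{1}$$

The second inequality holds because at most $C$ legs of a vehicle start at a given station, and at most $C$ end there. For the last one, match as many arriving demands as possible with departing demands at each station, and give each resulting chain its own vehicle. Station $v$ then receives $\max\{|\delta^+(v)|,|\delta^-(v)|\}$ stops.

For $n\ge2$, the quantity we study is

$$\rho_t(n,C)=\sup\left\{\frac{\mathrm{opt}_t(\mathcal I)}{L(\mathcal I)}:\ \mathcal I \text{ has capacity } C \text{ and at most } n \text{ stations}\right\}.$$

Our answers involve the Ackermann hierarchy. For integers $k,x\ge0$, let

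$$F_0(x)=2x,\qquad F_1(x)=2x^2,\qquad F_{k+2}(0)=1,\qquad F_{k+2}(x+1)=F_k(F_{k+2}(x)).$$

Put $\lambda_1(n)=n$, and

$$\lambda_k(n)=\min\{x\ge1:F_k(x)\ge n\}\quad(k\ge2),\qquad \alpha(n)=\min\{j\ge1:F_{2j}(j)\ge n\}.$$

With binary logarithms, $\lambda_2(n)=\lceil\log n\rceil$, $\lambda_3(n)=\Theta(\log\log n)$ and $\lambda_4(n)=\log^*n$.

### 1.2. Literature review

Without transfers, USNP is a form of traffic grooming on a path. Flammini et al. (2005) gave an $O(\log C)$-approximation whose running time is polynomial for each fixed $C$. Amini et al. (2009) proved APX-hardness and gave an $O(n^{1/3}\log^2n)$-approximation for arbitrary $C$.

Transfers in dial-a-ride systems have mainly been studied with travelled distance as the objective. See Masson et al. (2014) for heuristics, and Charikar and Raghavachari (1998) and Gupta et al. (2010) for worst-case bounds. In optical networks, a transfer corresponds to switching between lightpaths (Gerstel et al., 2000; Antonakopoulos and Zhang, 2011). A standard design there sends all traffic through one hub. In a single one-way tour this is generally impossible, because a passenger can change only between origin and destination. We know of no earlier analysis of transfers for the stop number in this setting.

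Our tools come from the study of shortcuts on a line. For fixed $k\ge2$, joining all pairs of $n$ ordered points by monotone paths of at most $k$ arcs takes $\Theta(n\lambda_k(n))$ arcs (Yao, 1982; Alon and Schieber, 1987; Bodlaender et al., 1994; see also Le et al., 2022). Chazelle and Rosenberg (1991) constructed sparse hard families of intervals for the related problem of off-line partial sums. Our model differs in two ways: vehicles have a capacity, and a vehicle with $r$ stops connects $\binom r2$ pairs of stations without a transfer. The second difference produces the square roots in our bounds.

### 1.3. Our contribution

Sections 2 and 3 prove matching upper and lower bounds on $\rho_t(n,C)$.

| Transfers per passenger | $\rho_t(n,C)$ | Capacities |
|---|---|---|
| $0$ | $\Theta(\sqrt n)$ | $C\ge n$ |
| $1$ | $\Theta(\sqrt{\log n})$ | $C\ge\lambda_2(n)$ |
| $2$ | $\Theta(\sqrt{\log\log n})$ | $C\ge\lambda_3(n)$ |
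| any fixed $t$ | $\Theta(\sqrt{\lambda_{t+1}(n)})$ | $C\ge\lambda_{t+1}(n)$ |
| unlimited | $\Theta(\min\{C,\alpha(n)\})$ | all $C$ |

The upper bounds hold for every capacity. For $t\ge1$, they also hold with $2q$ in place of $n$. For fixed $C$, we show that $\rho_\infty(n,C)$ tends to $C$, so even unlimited transfers do not improve the factor $C$ in (1).

In particular, comparing a solution with $L$ cannot prove a constant approximation ratio. In Section 4 we show that the problem is NP-hard for every $t$, and that it nevertheless has a $27$-approximation for every $t\ge3$, with $C$ part of the input. Section 5 lists open questions. The Appendix contains auxiliary proofs.

## 2. Upper bounds

### 2.1. Preliminaries

Each of our constructions first chooses the legs and then loads them as follows.

**Lemma 1.** *Let $\mathcal U$ be a family of sets of at most $s$ stations. Consider $M$ legs, each having both endpoints in some member of $\mathcal U$. They can be served with at most $s(|\mathcal U|+M/C)$ stops.*

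*Proof.* Assign each leg to a set containing its endpoints. If $U$ receives $M_U$ legs, put them on $\lceil M_U/C\rceil$ vehicles with at most $C$ legs each. These vehicles stop only in $U$. □

For example, in Intersection-USNP all passengers can be routed through the station that every demand intersects. This gives $\mathrm{opt}_1\le2(n+2m/C)\le6L$.

An *arc* on an ordered set is a pair $(u,v)$ with $u<v$. A set of arcs is a *$k$-network* if it contains a directed path of at most $k$ arcs from $u$ to $v$ whenever $u<v$. The next lemma is the classical construction of Alon and Schieber (1987) and Bodlaender et al. (1994). Appendix B proves it with the constants we use.

**Lemma 2.** *Let $k\ge2$ and $N\le F_k(x)$. An ordered set of $N$ points has a $k$-network with at most $kxN$ arcs. For $k=2$, at most $xN$ arcs suffice.*

The parameter $q$ enters through the following partition.

**Lemma 3.** *For every integer $r$ with $1\le r\le n$, there are an integer $g\ge r$ and a partition of $V$ into consecutive intervals $V_1,\dots,V_h$ of size at most $g$ such that*

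1. *$h\le2q$ and $hg\le4n$, and*
2. *either $g=r$, or no demand has both endpoints in the same interval.*

*Proof.* If $n\le rq$, take $g=r$ and $h=\lceil n/r\rceil\le q$. Then $hg\le n+r\le2n$.

Otherwise take $g=\lceil n/q\rceil$. Cut $V$ after every maximal-intersection station and after every multiple of $g$ smaller than $n$. This gives $h\le2q$ and $hg\le2n+2q\le4n$. Every demand intersects its origin, and hence some maximal-intersection station. Its endpoints are therefore separated by a cut. □

### 2.2. A bounded number of transfers

Without transfers we cover the pairs of stations by small sets, as is customary in traffic grooming (see, e.g., Chow and Lin, 2004).

**Theorem 1.** *Every instance satisfies $\mathrm{opt}_0\le20\sqrt n\,L$.*

*Proof.* Let $r=\lceil\sqrt n\rceil\le2\sqrt n$, and split $V$ into at most $r$ sets of size at most $r$. Apply Lemma 1 to the unions of one or two of these sets. There are at most $r^2\le4n$ such unions, so $\mathrm{opt}_0\le2r(4n+m/C)\le20\sqrt n\,L$ by (1). □

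With $t\ge1$ transfers, running two-stop vehicles on the arcs of a $(t+1)$-network gives the factor $O(\lambda_{t+1}(n))$. We reduce this to its square root by letting one vehicle connect several neighbouring stations to several transfer stations.

**Theorem 2.** *For every finite $t\ge1$, every instance satisfies*

$$\mathrm{opt}_t\le128\,(t+1)\sqrt{\lambda_{t+1}(2q)}\;L .$$

*Proof.* Put $k=t+1$, $\lambda=\lambda_k(2q)$ and $r=\lceil\sqrt\lambda\rceil$. By (A.3) in Appendix A, $r\le q\le n$. Take the partition of Lemma 3, and let $a_i$ be the last station of $V_i$. By Lemma 2, the set $\{a_1,\dots,a_h\}$ has a $k$-network $H$ with at most $k\lambda h$ arcs.

Let $W_i=V_i\cup V_{i+1}$, where $V_{h+1}=\emptyset$. Let $\Gamma_i$ consist of $a_i$ and its in- and out-neighbours in $H$. Split $W_i$ into at most $\lceil2g/r\rceil\le3g/r$ parts of size at most $r$. Split $\Gamma_i$ into at most $1+\deg_H(a_i)/r$ parts of size at most $r$.

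For each $i$, put into $\mathcal U$ every union of a part of $W_i$ with a part of $\Gamma_i$. If $g=r$, also put $V_1,\dots,V_h$ into $\mathcal U$. All these sets have at most $2r$ stations. Since $h\le n$, $hg\le4n$ and $\lambda\le r^2$,

$$|\mathcal U|\le h+\frac{3g}{r}\Big(h+\frac{2k\lambda h}{r}\Big)\le(24k+13)\,n .$$

Consider a demand $(u,v)$ with $u\in V_i$ and $v\in V_j$. If $i=j$, then $V_i\in\mathcal U$ and the demand needs no transfer. Otherwise take a path $a_i=w_0,\dots,w_z=a_{j-1}$ in $H$ with $0\le z\le k$.

- If $z\ge2$, cut the demand at $w_1,\dots,w_{z-1}$. The first leg joins $W_i$ to $\Gamma_i$, and the last joins $\Gamma_{j-1}$ to $W_{j-1}$. Every other leg is an arc of $H$ leaving some $a_{i'}$, so it joins $W_{i'}$ to $\Gamma_{i'}$.
- If $z\le1$, use the legs $(u,a_{j-1})$ and $(a_{j-1},v)$, omitting the first if $u=a_{j-1}$. The first joins $W_i$ to $\Gamma_i$, and the second joins $\Gamma_{j-1}$ to $W_{j-1}$.

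Each demand now has at most $k$ legs, and each leg has both endpoints in a member of $\mathcal U$. Lemma 1 and (1) give

$$\mathrm{opt}_t\le2r\big((24k+13)n+km/C\big)\le4\sqrt\lambda\,(25k+13)L\le128k\sqrt\lambda\,L .\qquad\square$$

### 2.3. Unlimited transfers

**Theorem 3.** *Every instance satisfies $\mathrm{opt}_t\le30\,\alpha(2q)\,L$ for all $t\ge2\alpha(2q)+1$.*

*Proof.* Let $j=\alpha(2q)$, so that $j\le n$ by (A.3). Apply Lemma 3 with $r=j$, and define $a_i$ as before. We have $h\le2q\le F_{2j}(j)$ and $h\le4n/j$. Lemma 2 thus gives a $2j$-network on $\{a_1,\dots,a_h\}$ with at most $2j^2h\le8jn$ arcs.

For each $u\in V_i$, add the arc $(u,a_i)$ if $u\neq a_i$, and the arc $(a_{i-1},u)$ if $i>1$. If $g=j$, also add all arcs inside each $V_i$. There are now at most $8jn+2n+jn\le11jn$ arcs, and every demand has a path of at most $2j+2\le4j$ arcs.

Use the arcs of these paths as legs. Lemma 1 with $s=2$ bounds the number of stops by $2(11jn+4jm/C)\le30jL$. □

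**Remark 1.** Up to a factor $t+1$ in Theorem 2, these bounds remain true if passengers may change only to vehicles that left the depot later. In Theorem 2, apply Lemma 1 separately to the first legs, the second legs, and so on, and dispatch the vehicles in that order. In Theorem 3, dispatch them in the order of their first stops.

## 3. Lower bounds

A *segment* of a vehicle is its trip between two consecutive stops. A solution with $S$ stops and $p$ nonempty vehicles has $S-p$ segments, each ridden by at most $C$ demands. If demand $e$ rides $\ell(e)$ segments over all its legs, then

$$\sum_{e\in E}\ell(e)\le C\,S. \tag{2}$$

A solution with few stops thus has few segments, and most demands ride only a few of them. We construct demand graphs in which these two requirements conflict.

### 3.1. Resistant graphs

Let $T$ be a multigraph of arcs on an ordered node set. Call $T$ *$k$-resistant* if

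$$\sum_{e\in X}\big(k+1-|P_e|\big)\le k\,|H| \tag{3}$$

for every set $H$ of arcs on its nodes, every $X\subseteq E(T)$, and every choice of directed paths $P_e$ in $H$ from $o_e$ to $d_e$, for $e\in X$. Here $|P_e|$ is the number of arcs of $P_e$.

The construction below follows the double induction of Yao (1982), Alon and Schieber (1987), and Chazelle and Rosenberg (1991). We need a version with bounded degrees, in which (3) holds for every subset of the demands and for paths of any length.

**Lemma 4.** *Let $k\ge0$ and $D\ge1$.*

1. *There is a connected $k$-resistant graph $T_k(D)$ with $N_k(D)$ nodes, $DN_k(D)/2$ arcs, and all in- and out-degrees at most $D$. Here $N_1(D)=2D$, and $N_k(D)\le F_k(3D)$ for $k\ge2$.*
2. *If $k$ is even and $s\ge2$ is an integer, there is a connected $k$-resistant graph with $(1-1/s)D$ arcs per node and all in- and out-degrees at most $D$.*

*Proof.* Let $T_0(D)$ have nodes $1,\dots,s$ and $D$ parallel arcs from $i$ to $i+1$ for each $i<s$. For part 1, take $s=2$. This graph is $0$-resistant because every path has at least one arc.

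Let $T_1(D)$ have $2D$ nodes and one arc from each of the first $D$ nodes to each of the last $D$. For $k=1$, a term of (3) is positive only if $P_e$ is the single arc $e$, and then it equals $1$. There are no parallel arcs, so (3) holds.

*Construction.* Given the graphs $T_k(\cdot)$, we define $T_{k+2}(D)$ by induction on $D$. Let $T_{k+2}(0)$ be a single node. Suppose that $T_{k+2}(D)$ has $b$ nodes. To obtain $T_{k+2}(D+1)$, replace each node of $T_k(b)$ by a copy of $T_{k+2}(D)$, placing the copies consecutively in the order of the nodes they replace.

At most $b$ arcs of $T_k(b)$ leave a given node. Attach them to distinct nodes of its copy, and do the same for the entering arcs. Call these arcs *outer*, and the arcs of the copies *inner*. No two outer arcs have the same origin, and no two have the same destination.

The new graph is connected, and its in- and out-degrees are at most $D+1$. Let $\theta=1/2$ in part 1 and $\theta=1-1/s$ in part 2. By induction there are $\theta D$ inner arcs per node, and $\theta b$ outer arcs per copy. This makes $\theta(D+1)$ arcs per node.

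*Resistance.* Let $H$, $X$ and the paths be given. Split $H$ into the set $H_{\rm in}$ of arcs within a copy and the set $H_{\rm out}$ of arcs between copies. Since each copy is an interval, the path of an inner arc stays in its copy. Induction on $D$ gives

$$\sum_{e\in X\text{ inner}}(k+3-|P_e|)\le(k+2)|H_{\rm in}|. \tag{4}$$

Contract every copy. Then $H_{\rm out}$ becomes a set $H'$ of at most $|H_{\rm out}|$ arcs on the nodes of $T_k(b)$, and the path of an outer arc $e$ becomes a path $P'_e$ in $H'$.

Let $\sigma_e=1$ if the first arc of $P_e$ lies in $H_{\rm out}$, and $\sigma_e=0$ otherwise. Define $\tau_e$ in the same way for the last arc. If both are $0$, these two arcs lie in different copies and are distinct. Hence in all cases

$$|P_e|\ge|P'_e|+2-\sigma_e-\tau_e .$$

Outer arcs have distinct origins, so their paths have distinct first arcs and $\sum\sigma_e\le|H_{\rm out}|$. Likewise $\sum\tau_e\le|H_{\rm out}|$. As $T_k(b)$ is $k$-resistant,

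$$\sum_{e\in X\text{ outer}}(k+3-|P_e|)\le k|H'|+2|H_{\rm out}|\le(k+2)|H_{\rm out}|. \tag{5}$$

Adding (4) and (5) shows that the new graph is $(k+2)$-resistant.

*Size in part 1.* Put $G_k(x)=xN_k(x)$, so that $N_{k+2}(D+1)=G_k(N_{k+2}(D))$. Since $G_0=F_0$ and $G_1=F_1$, we get $N_2=F_2$ and $N_3=F_3$. Now let $k\ge2$, and suppose that $N_k(x)\le F_k(3x)$ for all $x\ge1$. By (A.1),

$$G_k(x)\le2^xF_k(3x)\le F_k(4x)\le F_k(F_k(F_k(x))).$$

Induction on $D$ yields $N_{k+2}(D)\le F_{k+2}(3D)$. □

### 3.2. Worst-case ratios

Let $T$ be a graph from Lemma 4 with $N$ nodes and degree bound $D\le C$. Let $\mathcal I(T)$ be the instance of capacity $C$ obtained by replacing every arc with $\mu=\lfloor C/D\rfloor$ parallel demands. At most $C$ demands start at any station and at most $C$ end there, so $L=N$.

Given a solution with $S$ stops, represent each arc of $T$ by the one of its $\mu$ demands that rides the fewest segments. Then (2) gives

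$$\sum_{e\in E(T)}\ell(e)\le\frac{C}{\mu}\,S\le2DS. \tag{6}$$

**Theorem 4.** *Fix a finite $t\ge0$. For all $n\ge2$ and $C\ge\lambda_{t+1}(n)$,*

$$\rho_t(n,C)=\Theta\big(\sqrt{\lambda_{t+1}(n)}\big),$$

*with constants depending only on $t$. The upper bound holds for every $C$.*

*Proof.* The upper bound follows from Theorems 1 and 2, from $q\le n$, and from (A.3).

For the lower bound, put $k=t+1$ and $\lambda=\lambda_k(n)$. Since $\rho_t\ge1$, we may assume $\lambda\ge4$. Take $D=\lfloor n/2\rfloor$ if $k=1$, and $D=\lfloor(\lambda-1)/3\rfloor$ otherwise. In both cases $\lambda/6\le D\le C$. The graph $T=T_k(D)$ has $N\le n$ nodes: this is clear for $k=1$, and for $k\ge2$ we have $N\le F_k(\lambda-1)<n$.

Consider a $t$-solution of $\mathcal I(T)$ with $S$ stops, and put $r=\lceil\sqrt D\rceil$. Let $H$ be the set of pairs $(u,v)$ such that some vehicle stops at $u$ and has $v$ among its next $r$ stops. Then $|H|\le rS$.

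Let $X=\{e\in E(T):\ell(e)\le r\}$. The legs of each $e\in X$ form a path of at most $k$ arcs in $H$. Every term of (3) is therefore at least $1$, and $|X|\le krS$. By (6), at most $2DS/r$ arcs of $T$ lie outside $X$. Hence

$$\frac{DN}{2}\le\Big(kr+\frac{2D}{r}\Big)S\le(2k+2)\sqrt D\,S .$$

It follows that $S/L\ge\sqrt D/(4k+4)$. □

**Corollary 1.** *For every $t\ge1$, including $t=\infty$, the supremum of $\mathrm{opt}_0/\mathrm{opt}_t$ over instances with at most $n$ stations and arbitrary capacity is $\Theta(\sqrt n)$.*

*Proof.* The upper bound follows from Theorem 1 and (1). The instance used above for $t=0$ belongs to Intersection-USNP. It thus has $\mathrm{opt}_1\le6L$, while $\mathrm{opt}_0=\Omega(\sqrt n)\,L$. □

**Theorem 5.** *For all $n\ge2$ and $C\ge1$,*

$$\rho_\infty(n,C)=\Theta\big(\min\{C,\alpha(n)\}\big),$$

*with absolute constants. Moreover, $\lim_{n\to\infty}\rho_t(n,C)=C$ for every fixed $C$ and every $t$, including $t=\infty$.*

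*Proof.* The upper bounds follow from (1), Theorem 3 and (A.3).

Let $T$ be a $k$-resistant graph from Lemma 4, and consider any solution of $\mathcal I(T)$ with $S$ stops. Let $H$ be the set of station pairs that occur as segments, so that $|H|\le S$. The segments ridden by $e$ form a path of $\ell(e)$ arcs in $H$. Applying (3) with $X=E(T)$, and then (6), we obtain

$$(k+1)\,|E(T)|\le\Big(k+\frac C\mu\Big)S. \tag{7}$$

For the first claim we may assume $\alpha(n)\ge4$. Take

$$D=\min\Big\{C,\Big\lfloor\frac{\alpha(n)-1}{3}\Big\rfloor\Big\},\qquad k=2D,\qquad T=T_k(D).$$

Since $3D<\alpha(n)$, Lemma 4 and (A.2) give $N\le F_{2D}(3D)\le F_{6D}(3D)<n$. From (7) we get $(2D+1)DN/2\le4DS$. Therefore

$$\frac SL\ge\frac D4\ge\frac{\min\{C,\alpha(n)\}}{24}.$$

For the limit, use part 2 of Lemma 4 with $D=C$, so that $\mu=1$. Now (7) gives

$$\frac SL\ge\frac{k+1}{k+C}\Big(1-\frac1s\Big)C .$$

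The right-hand side tends to $C$ as $s$ and the even integer $k$ grow. Since $\rho_\infty(n,C)$ is nondecreasing in $n$ and $\rho_\infty\le\rho_t\le C$, the claim follows. □

## 4. Complexity analysis

### 4.1. NP-hardness

Triangles in tripartite graphs underlie the hardness of path grooming without transfers (Amini et al., 2009). Counting segments shows that this type of reduction still works when transfers are allowed.

**Theorem 6.** *For every $t$, including $t=\infty$, computing $\mathrm{opt}_t$ is NP-hard, even when $C=2$.*

*Proof.* It is NP-complete to decide whether the edges of a simple tripartite graph, given with its three parts, can be partitioned into triangles (Colbourn, 1984). We may assume that there is no isolated node. We may also assume that each pair of parts spans exactly $m/3$ of the $m$ edges, since otherwise the answer is no.

Number the nodes part by part, take the edges as demands, and set $C=2$. A partition into triangles gives a $0$-solution with $m$ stops, using one vehicle per triangle.

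Conversely, consider an $\infty$-solution with $S\le m$ stops and $p$ nonempty vehicles. The last station of the first part is intersected by $2m/3$ demands, so $p\ge m/3$. There are thus at most $2m/3$ segments.

Let each demand $e$ give weight $1/\ell(e)$ to each segment it rides. The total weight is $m$. A segment carries at most two demands. As the graph is simple, at most one of them has $\ell(e)=1$. Each segment therefore receives weight at most $3/2$, and equality must hold throughout.

Hence every segment carries one demand with $\ell(e)=1$ and one with $\ell(e)=2$. Each demand of the second kind forms a triangle with the two demands that share its segments. These triangles partition the edges. □

### 4.2. A constant-factor approximation

We spend $O(L)$ stops on all demands except those lying inside very short intervals, and we solve those intervals exactly. The idea of reducing to pieces small enough for exhaustive optimization is borrowed from the optimal spanning tree algorithm of Pettie and Ramachandran (2002).

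For an interval $B\subseteq V$, let $E_B$ be the multiset of demands with both endpoints in $B$. Let $\mathrm{opt}_t(B)$ be the minimum number of stops needed to serve $E_B$ with at most $t$ transfers per demand, where transfers may take place at any station of $B$.

**Lemma 5.** *If $|B|=b$, a solution attaining $\mathrm{opt}_t(B)$ can be found in time $2^{2^{O(b^2)}}$ times a polynomial in the input size, uniformly in $t$.*

*Proof.* An *itinerary* is a sequence of at most $t+1$ consecutive legs in $B$, each labelled by a subset of $B$ containing its endpoints. There are at most $2^b\cdot2^{b(b-1)}=2^{b^2}$ itineraries.

Let $m_{uv}$ be the number of demands $(u,v)$. Let $a(\pi,U,v)$ be the number of legs of itinerary $\pi$ that have label $U$ and intersect $v$. In the following program, $x_\pi$ counts the demands using itinerary $\pi$, and $y_U$ counts the vehicles with stop set $U$:

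$$
\begin{aligned}
\min\quad&\sum_{U\subseteq B}|U|\,y_U\\
\text{subject to}\quad&\sum_{\pi\text{ from }u\text{ to }v}x_\pi=m_{uv}&&\forall\,u<v\text{ in }B,\\
&\sum_\pi a(\pi,U,v)\,x_\pi\le C\,y_U&&\forall\,U\subseteq B,\ v\in B,\\
&x_\pi,\ y_U\in\mathbb Z_{\ge0}.
\end{aligned}
$$

Any $t$-solution for $E_B$ gives a feasible point of the same value, by labelling each leg with the stop set of its vehicle.

Conversely, take a feasible point. The legs labelled $U$ are half-open intervals, at most $Cy_U$ of which contain any given station. Greedy interval colouring splits them into at most $Cy_U$ classes of pairwise disjoint legs. Giving at most $C$ classes to each of $y_U$ vehicles serves these legs with at most $|U|y_U$ stops. The optimum of the program is therefore $\mathrm{opt}_t(B)$.

An integer program with $\nu$ variables can be solved in time $\nu^{O(\nu)}$ times a polynomial in its encoding length (Kannan, 1987). Here $\nu\le2^{b^2+1}$, which gives the stated time. □

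**Theorem 7.** *There is a polynomial-time algorithm that, given an instance of any capacity and any $t\ge3$, including $t=\infty$, returns a $t$-solution with at most*

$$\mathrm{opt}_t+26L\le27\,\mathrm{opt}_t$$

*stops.*

*Proof.* Put $b_0=n$ and $b_i=\max\{1,\lceil\log b_{i-1}\rceil\}$ for $i=1,2,3$. We maintain a family of disjoint intervals, called *blocks*, starting from the single block $V$. Before round $i$, each block has at most $b_{i-1}$ stations.

In round $i\in\{1,2,3\}$, treat each block as follows, writing $N$ for its size.

1. Declare every $b_i$-th station of the block a *hub*. The number $h$ of hubs satisfies $h\le N/b_i$ and $h\le b_{i-1}\le F_2(b_i)$.
2. Build a $2$-network on these hubs. By Lemma 2, it has at most $b_ih\le N$ arcs.
3. Join each other station of the block by an arc to the next hub of the block, and by an arc from the previous one, where these exist.
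4. Replace the block by its maximal runs of non-hub stations. Each run has fewer than $b_i$ stations.

A round creates at most $3n$ arcs. Suppose that a demand lies in a block before the round but in no block after it. Then $[o_e,d_e]$ contains a hub. Going through the first and last hubs of that interval gives the demand a path of at most four arcs.

After three rounds, every demand not contained in a final block has such a path. By Lemma 1, all these demands can be served with at most three transfers each and at most

$$2\,(9n+4m/C)\le26L$$

stops.

For each final block $B$, serve $E_B$ optimally on new vehicles using Lemma 5. Restricting an optimal $t$-solution of the whole instance to $E_B$ leaves only stops in $B$. Since the blocks are disjoint,

$$\sum_B\mathrm{opt}_t(B)\le\mathrm{opt}_t .$$

This proves the bound on the number of stops.

The three rounds take polynomial time. Finally, $b_3=O(\log\log\log n)$, so $b_3^2=o(\log\log n)$ and $2^{2^{O(b_3^2)}}=n^{o(1)}$. The at most $n$ calls to Lemma 5 therefore take polynomial time as well. □

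For one and two transfers, the construction of Theorem 2 runs in polynomial time. By (1), it gives approximation ratios $O(\sqrt{\log n})$ and $O(\sqrt{\log\log n})$, respectively.

## 5. Concluding remarks

For large capacities, a single transfer reduces the worst-case ratio between the number of stops and the bound $L$ from order $\sqrt n$ to order $\sqrt{\log n}$. Further transfers reduce it along the inverse Ackermann hierarchy, but no number of them makes it an absolute constant. Once transfers are allowed, the ratio is bounded in terms of the number of maximal-intersection stations alone.

Two questions remain open. First, for finite $t$ we have not determined $\rho_t(n,C)$ when $C<\lambda_{t+1}(n)$. Taking $D$ no larger than $C$ in the proof of Theorem 4 gives the lower bound $\Omega(\sqrt C)$ in this range, while Theorem 5 shows that the ratio approaches $C$ as $n$ grows. Second, we do not know whether a constant approximation ratio is possible with only one or two transfers.

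We have not optimized the constants. The exact subroutine in Theorem 7 is only of theoretical interest, and a practical replacement would be useful.

## Appendix A. Growth of the functions $F_k$

Every $F_k$ is increasing, and

$$F_k(x)\ge2x\quad(k\ge0),\qquad F_k(x+1)\ge2F_k(x)\quad(k\ge2). \tag{A.1}$$

The claims for $k\le1$ are clear. If $F_k(x)\ge2x$ for all $x$, the recursion gives $F_{k+2}(x+1)\ge2F_{k+2}(x)$. Hence $F_{k+2}$ is increasing and $F_{k+2}(x)\ge2^x\ge2x$.

For $x\ge1$, it follows that

$$F_{k+2}(x)=F_k(F_{k+2}(x-1))\ge F_k(2^{x-1})\ge F_k(x). \tag{A.2}$$

In particular, $F_{2j+2}(j+1)\ge2F_{2j}(j)$ for $j\ge1$. Together with (A.1), this shows that for $k\ge2$ and $N\ge1$,

$$\lambda_k(2N)\le\min\{N,\lambda_k(N)+1\},\qquad\alpha(2N)\le\min\{N,\alpha(N)+1\}. \tag{A.3}$$

## Appendix B. Proof of Lemma 2

We use induction on $k$ and, for each $k$, on $x$. If $x=0$, then $N\le1$ and no arc is needed.

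Let $x\ge1$ and $b=F_k(x-1)$, so that $N\le F_{k-2}(b)$. Call a point a *hub* if its rank is a multiple of $b$ smaller than $N$. There are $h<N/b$ hubs, and every maximal run of non-hubs has at most $b$ points. Join each non-hub to the next hub and from the previous hub, where these exist. This takes at most $2N$ arcs. Then connect the hubs as follows.

- If $k=2$, then $N\le2b$, so $h\le1$. No further arc is needed, and at most $N$ arcs have been used.
- If $k=3$, then $N\le2b^2$, so $h<2b$. Join all pairs of hubs, using at most $h^2/2\le hb\le N$ arcs.
- If $k\ge4$, then $h\le F_{k-2}(b)$. By induction the hubs have a $(k-2)$-network with at most $(k-2)bh\le(k-2)N$ arcs.

So far we have used at most $kN$ arcs, and at most $N$ if $k=2$. If $u<v$ are not in the same run, then $[u,v]$ contains a hub. Going through its first and last hubs gives a path of at most $k$ arcs.

Each run has at most $F_k(x-1)$ points. By induction, the runs have $k$-networks with at most $k(x-1)N$ arcs in total, and at most $(x-1)N$ if $k=2$. Adding these arcs completes the proof. □
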